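# Sharp bounds for one-term approximations of Poisson problems in long and product domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for the Poisson equation on a Cartesian product of bounded domains and ask which fraction of the energy of the solution a single elementary tensor can capture. For a cylinder with right-hand side $1\otimes f$ we compute the worst case over $f$ exactly, for every length and every cross section. It always exceeds $8/9$.

For a box of any dimension and any side lengths, with constant right-hand side, the fraction is at least $8/(\pi e)=0.936\ldots$. For the product of a box with an arbitrary cross section and right-hand side $1\otimes f$ it is at least $e^{-\pi/8}=0.675\ldots$, and one solve on the cross section achieves this. Both constants are the best ones valid in all dimensions. If the box is replaced by any product of convex domains, the second statement holds with $1/e$, and $r$ terms give a relative energy error $Ce^{-\beta\sqrt r}$ with absolute constants. The main tool is a bound for the best one-term error by a relative entropy formed with the heat content.

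## 1 Introduction

This paper deals with the Poisson equation with homogeneous Dirichlet conditions on Cartesian products of bounded domains. The model case is the cylinder $I_\ell\times\omega$, where $I_\ell=(-\ell,\ell)$, with right-hand side $1\otimes f$. Chipot, Hackbusch, Sauter and Veit [8] approximate its solution by one elementary tensor, at the cost of one solve on $\omega$ (their method 1). They remark without proof that its error is very close to that of the best elementary tensor, and they expect that products of more than two domains can be treated as well.

We ask how large the error of the *best* elementary tensor can be, and what happens to it when the number of factors grows. We say that $v$ *captures the fraction* $\eta$ of the energy of $u$ if $\|\nabla(u-v)\|^2=(1-\eta)\|\nabla u\|^2$. One might expect every factor to cost a fixed proportion of the energy. For the torsion function of the cube $I_1^k$, for instance, the best multiple of $\prod_m(1-x_m^2)$ captures only a fraction of order $k(5/6)^k$. The best elementary tensor behaves quite differently. We treat three classes of domains.

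For *cylinders* we determine the worst case over $f\in L^2(\omega)$ exactly (Theorem 2). It depends only on $\ell\lambda_1$, where $\lambda_1^2$ is the first Dirichlet eigenvalue of $\omega$, and it is achieved by a method which is linear in $f$. The relative energy error of this method is always below $1/3$. In the worst-case sense, method 1 of [8] is asymptotically optimal as $\ell\lambda_1\to\infty$, while its relative error tends to $1$ as $\ell\lambda_1\to0$ (Corollary 3).

For *boxes* with right-hand side $1$, one elementary tensor captures at least the fraction $8/(\pi e)$, whatever the dimension and the side lengths (Theorem 9). For a box times an arbitrary cross section, with right-hand side $1\otimes f$, the constant is $e^{-\pi/8}$ (Theorem 10). Cubes of growing dimension show that neither constant can be improved. The first one is also the limit for high powers of any bounded $C^2$ domain or polygon. These results rest on Theorem 5, which holds for all products and all right-hand sides of rank one. It says that the solution is close to an elementary tensor whenever the heat content is close, in relative entropy, to a single exponential.

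For products of *convex domains* with an arbitrary cross section, and right-hand side $1\otimes f$, we obtain the constant $1/e$, which is not claimed to be sharp (Theorem 12). We also obtain a relative error bound for every rank which depends neither on the domains, nor on their number, nor on $f$ (Theorem 13).

One-term approximations go back to Kantorovich [12], and Kerr [14] optimised both factors for the torsion of a rectangle. Optimal profiles for thin domains are studied in [18]. The relation between optimal low-rank factors and shifted solves is known for matrix equations [1]. The best elementary tensor is the first step of the greedy algorithm analysed in [15], and the behaviour of this step for slender elastic structures is examined in [17]. For many factors, the closest results are the estimates by exponential sums in [11] and [9]. They concern large ranks, and the energy error in [9] is measured against a norm of the data which is stronger than that of $H^{-1}$. They do not bound the relative energy error uniformly in the data and the geometry, and we know of no earlier bound of this kind for one term. The product structure of the heat content is a standard tool for torsional rigidity; see, e.g., [2].

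Section 2 fixes the notation. Section 3 contains the results and their proofs. Section 4 applies them to examples, and Section 5 lists what remains open.

## 2 Setting

Let $\omega_m\subset\mathbb R^{d_m}$, $1\le m\le k$, be bounded domains, let $0\neq g_m\in L^2(\omega_m)$, and put
$$D:=\omega_1\times\dots\times\omega_k,\qquad g:=g_1\otimes\dots\otimes g_k .$$
Let $u\in H_0^1(D)$ solve $-\Delta u=g$. An *elementary tensor* is a function $v_1\otimes\dots\otimes v_k$ with $v_m\in H^1_0(\omega_m)$. All norms and scalar products are those of $L^2$. We are interested in
$$\eta(D,g):=1-\inf_{v\text{ elementary}}\frac{\|\nabla(u-v)\|^2}{\|\nabla u\|^2}.$$
Often there is one more factor, a bounded *cross section* $\omega$, which carries arbitrary data. We then consider
$$\eta_*(D,\omega):=\inf_{0\ne f\in L^2(\omega)}\eta(D\times\omega,1\otimes f).$$
The Dirichlet Laplacian $-\Delta'$ on $\omega$ has eigenvalues $\lambda_1^2\le\lambda_2^2\le\dots$ and orthonormal eigenfunctions $w_i$. We write $f_i:=(f,w_i)$.

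Let $\mu$ be the spectral measure of $g/\|g\|$ for the Dirichlet Laplacian on $D$. It is a discrete probability measure with a smallest atom $s_1>0$. The normalised *heat content* and its Laplace transform are
$$Q(\tau):=\frac{(g,e^{\tau\Delta}g)}{\|g\|^2}=\int e^{-\tau s}d\mu(s),\qquad T(\sigma):=\int_0^\infty e^{-\sigma\tau}Q(\tau)\,d\tau=\int\frac{d\mu(s)}{s+\sigma},$$
where $\sigma>-s_1$. We put $T_0:=T(0)=\|\nabla u\|^2/\|g\|^2$ and $\Phi:=-\log Q$. The function $\Phi$ is continuous, increasing and concave, with $\Phi(0)=0$ and $s_1\tau\le\Phi(\tau)\le s_1\tau+\text{const}$.

For $0\ne v\in H_0^1(D)$ let
$$c(v):=\frac{(g,v)^2}{\|g\|^2\|v\|^2},\qquad L(v):=-\log c(v),\qquad R(v):=\frac{\|\nabla v\|^2}{\|v\|^2}.$$
An index $m$ denotes the same quantities for $(\omega_m,g_m)$. For elementary $v$ we have
$$\Phi=\sum_m\Phi_m,\qquad L(v)=\sum_mL_m(v_m),\qquad R(v)=\sum_mR_m(v_m).\tag{1}$$
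The best multiple of $v$ captures the fraction $c(v)/(R(v)T_0)$, so that
$$\eta(D,g)=\sup_{v\text{ elementary}}\frac{c(v)}{R(v)T_0}.\tag{2}$$
Both $\eta$ and $\eta_*$ are invariant under a common dilation of all factors.

For $\sigma>-s_1$ let $v_\sigma:=(-\Delta+\sigma)^{-1}g$, defined through the eigenfunction expansion of $g$. If $\|g\|=1$, then $\|v_\sigma\|^2=-T'(\sigma)$ and $\|\nabla v_\sigma\|^2+\sigma\|v_\sigma\|^2=(g,v_\sigma)=T(\sigma)$. Hence
$$R(v_\sigma)+\sigma=-\frac{T(\sigma)}{T'(\sigma)},\qquad c(v_\sigma)=T(\sigma)\,(R(v_\sigma)+\sigma).\tag{3}$$
Differentiation and the Cauchy–Schwarz inequality give
$$\frac{d}{d\sigma}R(v_\sigma)=\frac{TT''}{(T')^2}-2\ge0,\qquad \frac d{d\sigma}c(v_\sigma)=T(\sigma)\frac d{d\sigma}R(v_\sigma).\tag{4}$$
The inequality is strict unless $\mu$ has only one atom. Another application of Cauchy–Schwarz shows that
$$c(v)\le T(\sigma)\,(R(v)+\sigma)\qquad\text{for all }0\neq v\in H^1_0(D),\ \sigma\ge0.\tag{5}$$

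## 3 Tensor Approximation

### 3.1 Cylinders: The exact worst-case error

We begin with a reduction which is valid for every product $D$, with $g=1$. Consider the problem on $D\times\omega$ with right-hand side $1\otimes f$, and fix an elementary tensor $\psi\neq0$ on $D$. The best approximation of the form $\psi\otimes q$ is found from
$$-\Delta'q+R(\psi)\,q=\frac{(1,\psi)}{\|\psi\|^2}\,f,\qquad q\in H_0^1(\omega).\tag{6}$$
Its energy is $|D|\,c(\psi)\sum_if_i^2/(R(\psi)+\lambda_i^2)$, while that of the solution is $|D|\sum_if_i^2T(\lambda_i^2)$. It therefore captures the fraction
$$\sum_ip_i\,\frac{c(\psi)}{(R(\psi)+\lambda_i^2)\,T(\lambda_i^2)},\qquad p_i:=\frac{f_i^2T(\lambda_i^2)}{\sum_jf_j^2T(\lambda_j^2)}.\tag{7}$$

**Lemma 1.** *(a) If $R(\psi)=1/T(\sigma_0)-\sigma_0$ for some $\sigma_0\in[0,\lambda_1^2]$, then (7) is at least $c(\psi)$ for every $f\neq0$.*

*(b) For every $p\in[0,1]$,*
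$$\eta_*(D,\omega)\le\sup_{\psi\text{ elementary}}c(\psi)\left(\frac{p}{(R(\psi)+\lambda_1^2)\,T(\lambda_1^2)}+1-p\right).$$

**Proof.** Since $T^2\le-T'$, the function $1/T(\sigma)-\sigma$ is nondecreasing. In case (a) this gives $(R(\psi)+\lambda_i^2)T(\lambda_i^2)\le1$ for all $i$.

For (b), choose $f$ in the span of $w_1$ and $w_j$ with $p_1=p$. Use $(R(\psi)+\lambda_j^2)T(\lambda_j^2)\ge\lambda_j^2T(\lambda_j^2)$ in (7). The right-hand side does not depend on $\psi$ and tends to $1$ as $j\to\infty$. ∎

Now let $D=I_\ell$. The function $v_{a^2}$ is then a multiple of the profile
$$\psi_\ell(a,x_1):=1-\frac{\cosh(ax_1)}{\cosh(a\ell)}$$
used in [8]. For $\ell=1$ we have $T(a^2)=\zeta(a)/a^2$ with $\zeta(a):=1-a^{-1}\tanh a$, and $T_0=1/3$. By (3), the values of $R$ and $c$ at $\psi_1(a,\cdot)$ are
$$\hat R(a)=\frac{a^2(\sinh2a-2a)}{2a\cosh2a+4a-3\sinh2a},\qquad \hat c(a)=\zeta(a)\Big(1+\frac{\hat R(a)}{a^2}\Big).\tag{8}$$
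Both are strictly increasing by (4), and $\hat R$ runs from $5/2$ to $\infty$.

**Theorem 2.** *Let $\ell>0$, let $\omega$ be a bounded domain, and put $z:=\ell\lambda_1$. Let $a_*$ be the unique positive solution of*
$$\hat R(a_*)=\frac{z^2\tanh z}{z-\tanh z}.\tag{9}$$
*Then $\eta_*(I_\ell,\omega)=\hat c(a_*)$. The profile $\psi=\psi_\ell(a_*/\ell,\cdot)$, with $q$ from (6), captures at least this fraction for every $f\ne0$.*

**Proof.** We may assume $\ell=1$. The right-hand side of (9) equals $1/T(z^2)-z^2$. By (3), $\hat R(z)+z^2=\hat c(z)/T(z^2)<1/T(z^2)$. Hence $a_*$ exists and $a_*>z$. Lemma 1(a) gives the last assertion, and with it $\eta_*\ge\hat c(a_*)$.

For the converse we first show that $\hat R(a)/a$ decreases. By (8), $\hat R(a)/a=1/(2H'(2a))$, where
$$H(b):=\log\frac{\sinh b-b}{b^3}=\log\Big(\frac12\int_0^1(1-y)^2\cosh(by)\,dy\Big).$$
The function $H$ is increasing for $b>0$, and it is convex by Hölder's inequality. This proves the claim. Consequently
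$$\kappa(a):=\frac{a^2-z^2}{(\hat R(a)+z^2)^2}=\Big(1-\frac{z^2}{a^2}\Big)\Big(\frac{\hat R(a)}a+\frac{z^2}a\Big)^{-2}$$
is nonnegative and increasing on $[z,\infty)$.

Consider the functional
$$J(\psi):=\frac{c(\psi)}{R(\psi)+z^2}+\kappa(a_*)\,c(\psi).$$
From (3) and (4) we obtain
$$\frac d{da}J(\psi_1(a,\cdot))=(\kappa(a_*)-\kappa(a))\,\hat c'(a).$$
Among the profiles with $a\ge z$, the maximum of $J$ is thus attained at $a_*$.

Let $\psi$ be arbitrary. If $R(\psi)=\hat R(a)$ with $a\ge z$, then $c(\psi)\le\hat c(a)$ by (5), so $J(\psi)\le J(\psi_1(a,\cdot))$. If $R(\psi)<\hat R(z)$, then (5) with $\sigma=z^2$ bounds each of the two terms of $J(\psi)$ by its value at $\psi_1(z,\cdot)$. Hence $\psi_1(a_*,\cdot)$ is a global maximiser of $J$.

Choose $p\in(0,1)$ with $(1-p)/p=\kappa(a_*)/T(z^2)$. The expression in Lemma 1(b) is then a positive multiple of $J$. By (9), its value at the maximiser is $\hat c(a_*)(p+1-p)=\hat c(a_*)$. ∎

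So, in the worst case, nothing is gained by adapting the profile to $f$. We compare this with method 1 of [8]. That approximation is $\psi_\ell(\lambda_\infty,\cdot)\otimes u_\infty$, where $-\Delta'u_\infty=f$ and $\lambda_\infty=\|\nabla'u_\infty\|/\|u_\infty\|$. It is the best approximation from $H_0^1(I_\ell)\otimes u_\infty$. Let $\eta_*^{M_1}$ be the infimum over $f$ of the fraction it captures.

**Corollary 3.** *Let $a_0\approx3.487$ solve $\hat R(a_0)=3$. Then*
$$\inf_{\ell,\omega}\eta_*(I_\ell,\omega)=\hat c(a_0)=0.8898\ldots>\tfrac89 .$$
*Moreover, with $z=\ell\lambda_1$,*
$$\eta_*^{M_1}=\inf_{0<p\le1}\frac{\zeta(z/\sqrt p)}{1-p+p\,\zeta(z)}.\tag{10}$$
*As $z\to\infty$, both $\eta_*(I_\ell,\omega)$ and $\eta_*^{M_1}$ equal $1-\frac1{4z}+O(z^{-2})$. As $z\to0$, $\eta_*^{M_1}\to0$.*

**Proof.** Let $\ell=1$. The right-hand side of (9) is nondecreasing in $z$ and tends to $3$ as $z\to0$. This gives the infimum. For the comparison with $8/9$ it suffices to note that $\hat R(3.48)<3$ and $\hat c(3.48)>0.8897$.

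Put $\nu_i:=f_i^2\lambda_i^{-2}/\|\nabla'u_\infty\|^2$. Then $\sum\nu_i=1$ and $\sum\nu_i\lambda_i^{-2}=\lambda_\infty^{-2}$. By Galerkin orthogonality, method 1 captures the fraction $\zeta(\lambda_\infty)/\sum\nu_i\zeta(\lambda_i)$. The function
$$y\mapsto\zeta(y^{-1/2})=\int\frac{d\mu(s)}{1+sy}$$
is convex and equals $1$ at $y=0$. With $p=\lambda_1^2/\lambda_\infty^2$ we therefore have $\sum\nu_i\zeta(\lambda_i)\le1-p+p\zeta(z)$. Equality is approached by $\nu_1=p$, $\nu_j=1-p$, $j\to\infty$. This proves (10), and the choice $p=1/2$ gives the limit for $z\to0$.

For $z\to\infty$ the quotient in (10) is $1-(\sqrt p-p)/z+O(z^{-2})$, uniformly in $p$. Finally, (8) gives $\hat R(a)=a/2+O(1)$ and $\hat c(a)=1-1/(2a)+O(a^{-2})$, and (9) gives $a_*=2z+O(1)$. ∎

### 3.2 General products: A bound based on relative entropy

We return to arbitrary $D$ and $g$. The factors in (2) are coupled only through the denominator. They can be separated by the identity
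$$\frac1R=\max_{t>0}\,e\,t\,e^{-tR},\tag{11}$$
after which it remains to minimise $L+tR$ on each factor. Let $\epsilon_t(\tau):=t^{-1}e^{-\tau/t}$ be the exponential density with mean $t$, and put
$$\Psi(t):=\int_0^\infty\Phi\,\epsilon_t\,d\tau=\int_0^\infty\Phi(t\xi)e^{-\xi}\,d\xi .$$

**Lemma 4.** *For every $t>0$ there is a unique $\sigma=\sigma(t)>-s_1$ with $R(v_\sigma)+\sigma=1/t$. It depends continuously on $t$, and*
$$\int_0^\infty(1-Q)\,\epsilon_t\,d\tau\;\le\;\inf_{0\ne v\in H_0^1(D)}\big(L(v)+tR(v)\big)\;\le\;L(v_\sigma)+tR(v_\sigma)\;\le\;\Psi(t).$$

**Proof.** By (4), $R(v_\sigma)+\sigma$ is strictly increasing and unbounded. Since $T$ has a simple pole at $-s_1$, (3) shows that it tends to $0$ as $\sigma\downarrow-s_1$. This gives the assertions on $\sigma(t)$.

By (3) and Jensen's inequality,
$$c(v_\sigma)=\frac{T(\sigma)}t=\int_0^\infty e^{-\Phi(t\xi)+(1-\sigma t)\xi}\,e^{-\xi}d\xi\ge e^{-\Psi(t)+1-\sigma t}.$$
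As $1-\sigma t=tR(v_\sigma)$, this is the last inequality.

For the first one let $\|g\|=\|v\|=1$ and $\phi:=(g,v)v$. Then
$$L(v)+tR(v)\ge1-c(v)+t\,c(v)R(v)=\|g-\phi\|^2+t\|\nabla\phi\|^2\ge\int\frac{ts}{1+ts}\,d\mu(s),$$
where the last step is a minimisation in each eigenspace. The right-hand side equals $\int(1-Q)\epsilon_t\,d\tau$. ∎

We apply the lemma to each factor, with the same $t$, and denote the tensor product of the resulting functions by $\psi^{(t)}$. By (1),
$$L(\psi^{(t)})+tR(\psi^{(t)})\le\Psi(t).\tag{12}$$
The right-hand side no longer refers to the factorisation of $D$. Let $\varrho:=Q/T_0$, which is a probability density on $(0,\infty)$.

**Theorem 5.** *For every product $D$, every $g=g_1\otimes\dots\otimes g_k\neq0$ and every $t>0$, a multiple of $\psi^{(t)}$ captures at least the fraction*
$$\frac{et}{T_0}\,e^{-\Psi(t)}=\exp\Big(-\int_0^\infty\epsilon_t\log\frac{\epsilon_t}{\varrho}\,d\tau\Big).$$

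**Proof.** By (11) and (12), $c/R\ge et\,e^{-L-tR}\ge et\,e^{-\Psi(t)}$ at $\psi^{(t)}$. The second expression follows from $\int\epsilon_t\log\epsilon_t\,d\tau=-\log(et)$. ∎

For small $t$ the two bounds in Lemma 4 nearly coincide. This determines the behaviour for many equal factors.

**Theorem 6.** *Assume that $1-Q_1(\tau)\sim b\tau^\alpha$ as $\tau\to0$, with $b>0$ and $0<\alpha\le1$. Then*
$$\lim_{k\to\infty}\eta(\omega_1^k,g_1^{\otimes k})=\eta_\alpha:=\frac{e}{\Gamma(1+1/\alpha)}\,\big(e\,\alpha\,\Gamma(1+\alpha)\big)^{-1/\alpha}.$$
*In particular, $\eta_{1/2}=8/(\pi e)$.*

**Proof.** Let $\Lambda(t)$ be the infimum of $L_1+tR_1$ over $H_0^1(\omega_1)\setminus\{0\}$. By (1), (2) and (11),
$$\eta\,T_0=\sup_{t>0}et\,e^{-k\Lambda(t)}.$$
We have $1-Q_1\le\Phi_1\le C(\tau^\alpha+\tau)$. Lemma 4 and dominated convergence thus give $\Lambda(t)\sim b\,\Gamma(1+\alpha)t^\alpha$ as $t\to0$. Both $\Lambda(t)$ and $\Phi_1(t)$ are at least $t$ times the first eigenvalue of $\omega_1$. Hence both are at least $b_0t^\alpha$ on $(0,\infty)$, for some $b_0>0$.

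Put $\delta_k:=(bk)^{-1/\alpha}$. For fixed $\sigma\ge0$, dominated convergence yields
$$\frac{T(\sigma)}{\delta_k}=\int_0^\infty e^{-k\Phi_1(\delta_k\xi)-\sigma\delta_k\xi}\,d\xi\longrightarrow\Gamma(1+1/\alpha).\tag{13}$$
Moreover, $k\Lambda(\delta_k\xi)$ tends to $\Gamma(1+\alpha)\xi^\alpha$ uniformly on bounded sets, and it is at least $b_0\xi^\alpha/b$. Therefore
$$\frac{\eta\,T_0}{\delta_k}\longrightarrow\max_{\xi>0}e\,\xi\,e^{-\Gamma(1+\alpha)\xi^\alpha}=e\,\big(e\,\alpha\,\Gamma(1+\alpha)\big)^{-1/\alpha}.$$
Division by (13) with $\sigma=0$ completes the proof. ∎

### 3.3 Boxes: Two sharp constants

We now show that no box is worse than the limit in Theorem 6. The property which we use is
$$y\mapsto\Phi(y^2)\ \text{ is convex on }[0,\infty).\tag{H}$$
By (1), it passes from the factors to the product.

**Lemma 7.** *Every interval, and hence every box, satisfies (H) with $g=1$. For $I_\ell$ one has $1-Q(\tau)\sim2\sqrt\tau/(\sqrt\pi\,\ell)$ as $\tau\to0$.*

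**Proof.** With $y=\pi\sqrt\tau/(2\ell)$, the eigenfunction expansion gives
$$Q(\tau)=\frac8{\pi^2}\sum_{n=1,3,\dots}\frac{e^{-n^2y^2}}{n^2}=\frac8{\pi^2}\int_y^\infty\vartheta,\qquad\vartheta(y):=2y\sum_{n=1,3,\dots}e^{-n^2y^2}.$$
Tail integrals of log-concave functions are log-concave [16]. It thus suffices to show that $\log\vartheta$ is concave.

Put $x:=e^{-\pi^2/(4y^2)}$. Poisson summation and Gauss's product formula give
$$\vartheta(y)=\frac{\sqrt\pi}2\sum_{j\in\mathbb Z}(-1)^jx^{j^2}=\frac{\sqrt\pi}2\prod_{n\ge1}\frac{1-x^n}{1+x^n}.$$
In particular $\vartheta(0+)=\sqrt\pi/2$, which yields the asymptotics of $Q$. Up to a constant, $\log\vartheta$ equals $-2\sum_{n\ge1}\sum_{j=1,3,\dots}x^{nj}/j$. The function $e^{-B/y^2}$ is convex for $y^2\le2B/3$. Hence $\log\vartheta$ is concave for $y^2\le\pi^2/6$.

For $y\ge1$ write $\log\vartheta=\log(2y)-y^2+\log S$. Here $S=1+\sum_Ne^{-Ny^2}$, and $N=n^2-1$ runs through $8,24,48,\dots$. Then
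$$(\log S)''\le\frac{S''}S\le\sum_N4N^2y^2e^{-Ny^2}\le\sum_N4N^2e^{-N}<1,$$
so $(\log\vartheta)''<0$. The two ranges overlap. ∎

The next lemma holds for all $D$ and $g$. Its proof is the classical sign-change argument for convex order [13]. Define $t_1>0$ by
$$\int_0^\infty\sqrt\tau\,\varrho\,d\tau=\int_0^\infty\sqrt\tau\,\epsilon_{t_1}\,d\tau=\tfrac12\sqrt{\pi t_1}.$$

**Lemma 8.** *One has $t_1\ge T_0$. For every continuous convex $\chi$ on $[0,\infty)$ of polynomial growth,*
$$\int_0^\infty\chi(\sqrt\tau)\,\epsilon_{t_1}\,d\tau\le\int_0^\infty\chi(\sqrt\tau)\,\varrho\,d\tau .$$

**Proof.** Since $\Phi$ is concave, $\log(\varrho/\epsilon_t)$ is convex in $\tau$ for every $t$. For $t=T_0$ it vanishes at $\tau=0$. Thus $\varrho-\epsilon_{T_0}$, which has integral zero, is first nonpositive and then nonnegative. Its integral against $\sqrt\tau$ is therefore nonnegative, which means $t_1\ge T_0$.

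For the second assertion assume $\varrho\neq\epsilon_{t_1}$. The difference $\varrho-\epsilon_{t_1}$ is orthogonal to $1$ and $\sqrt\tau$, so it changes sign at least twice. By convexity of $\log(\varrho/\epsilon_{t_1})$, it is negative exactly on an interval $(\tau_-,\tau_+)$ with $0<\tau_-<\tau_+<\infty$. Let $\chi_0$ be the affine function which agrees with $\chi$ at $\sqrt{\tau_\pm}$. Then $(\chi-\chi_0)(\sqrt\tau)\,(\varrho-\epsilon_{t_1})\ge0$ everywhere, and integration gives the claim. ∎

**Theorem 9.** *If (H) holds, then*
$$\eta(D,g)\ge\frac8{\pi e}=0.9367\ldots.$$
*In particular, let $u\in H^1_0(D)$ solve $-\Delta u=1$ in $D=I_{\ell_1}\times\dots\times I_{\ell_k}$, with arbitrary $k\ge2$ and $\ell_m>0$. There are $a_m>0$ and $\gamma\in\mathbb R$ such that*
$$\Big\|\nabla\Big(u-\gamma\bigotimes_{m=1}^k\psi_{\ell_m}(a_m,\cdot)\Big)\Big\|^2\le\Big(1-\frac8{\pi e}\Big)\|\nabla u\|^2 .$$
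*No smaller constant is valid for all $k$, even if all elementary tensors are admitted.*

**Proof.** For $b>0$, the function $\varrho_b:=\frac12b^2e^{-b\sqrt\tau}$ is a probability density. The inequality $\int\varrho\log(\varrho/\varrho_b)\,d\tau\ge0$ reads
$$\int_0^\infty\Phi\,\varrho\,d\tau\le\log\frac2{b^2T_0}+b\int_0^\infty\sqrt\tau\,\varrho\,d\tau.\tag{14}$$
By (H) and Lemma 8, the left-hand side is at least $\Psi(t_1)$. The choice $b=4/\sqrt{\pi t_1}$ gives
$$\Psi(t_1)\le\log\frac{\pi t_1}{8T_0}+2=\log\frac{et_1}{T_0}+\log\frac{\pi e}8.\tag{15}$$
By Theorem 5, a multiple of $\psi^{(t_1)}$ captures at least the fraction $8/(\pi e)$.

For a box, (H) holds by Lemma 7. Replace the factors of $\psi^{(t_1)}$, one after the other, by the optimal ones. This does not increase the error, and by (6) each new factor is a multiple of some $\psi_{\ell_m}(a_m,\cdot)$. Finally, $\eta(I_1^k,1)\to8/(\pi e)$ by Theorem 6 and Lemma 7. ∎

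Next we add a cross section with arbitrary data. Let $D$ be any product and $g=1$. In view of Lemma 1(a) with $\sigma_0=0$, we look for a profile with $R(\psi)=1/T_0$.

The function $t\mapsto R(\psi^{(t)})$ is continuous. As $t\to\infty$ it tends to the sum of the smallest atoms of the measures $\mu_m$, which is $s_1$. We have $s_1<1/T_0$, because $1$ is not an eigenfunction. As $t\to0$, we have $\sigma(t)\to\infty$ and $\sigma v_\sigma\to1$ in $L^2$ on each factor. Since $1\notin H_0^1(\omega_m)$, this forces $R(\psi^{(t)})\to\infty$. Hence some $\psi^{(t)}$ satisfies $R(\psi^{(t)})=1/T_0$. We call it $\psi_D$.

After a dilation we may assume $T_0=1$. Put
$$G(\tau):=\Phi(\tau)-\tau,\qquad N(t):=\Psi(t)-t=\int_0^\infty G\,\epsilon_t\,d\tau .$$
Both functions are concave. We have $G(0)=0$, $G(\infty)=-\infty$ and $\int e^{-G-\tau}d\tau=1$. Thus $G$ attains a maximum $G_0>0$ at some $\tau_0>0$. By (12),
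$$L(\psi_D)\le\sup_{t>0}N(t)\le G_0.\tag{16}$$

**Theorem 10.** *Let $D$ be a box, or any product which satisfies (H) with $g=1$. For every bounded domain $\omega$ and every $0\neq f\in L^2(\omega)$, the tensor $\psi_D\otimes q$, with $q$ from (6), captures at least the fraction*
$$e^{-\pi/8}=0.6752\ldots$$
*of the energy of the solution with right-hand side $1\otimes f$. Conversely, for every $\ell$ and $\omega$,*
$$\lim_{k\to\infty}\eta_*(I_\ell^k,\omega)=e^{-\pi/8}.$$

**Proof.** Let $T_0=1$. By Lemma 1(a) and (16), the first assertion follows if $N(t)\le\pi/8$ for all $t$. We may assume $G_0>\pi/8$.

*The range $t\le t_1$.* The function $\chi(y):=\Phi(y^2)-\sqrt2\,y$ is convex, with $\chi(0)=0$. Inequality (14) with $b=\sqrt2$ says that $\int\chi(\sqrt\tau)\varrho\,d\tau\le0$. By Lemma 8, $\int\chi(\sqrt\tau)\epsilon_{t_1}d\tau\le0$. Since $\chi(\theta y)\le\theta\chi(y)$ for $0\le\theta\le1$, the same holds for all $t\le t_1$. For these $t$,
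$$\Psi(t)\le\sqrt{\pi t/2}\le t+\pi/8 .$$

*The range $t\ge t_1$.* We have $\Phi'(\tau_0)=1$. By (H), $\Phi(y^2)$ lies above its tangent at $\sqrt{\tau_0}$, so
$$\Phi(\tau)\ge\tau_0+G_0+2\sqrt{\tau_0}\,(\sqrt\tau-\sqrt{\tau_0}),\quad\text{i.e.,}\quad G(\tau)\ge G_0-(\sqrt\tau-\sqrt{\tau_0})^2.\tag{17}$$
We use $\Phi(\tau)\ge\tau$ on $[0,\tau_0]$ and (17) on $[\tau_0,\infty)$ to get
$$1=\int_0^\infty e^{-\Phi}d\tau\le1-e^{-\tau_0}+e^{-\tau_0-G_0}\Big(1+\frac1{2\tau_0}\Big).$$
Hence $G_0\le1/(2\tau_0)$, and so $\tau_0<4/\pi$. Put $t_2:=\pi\tau_0/4$. Then $t_2<1\le t_1$, and (17) gives
$$N(t_2)\ge G_0-\Big(1-\frac\pi4\Big)\tau_0>\frac\pi8+1-\frac4\pi>0.11 .$$
On the other hand, (15) gives $N(t_1)\le\log(\pi e/8)<0.07$. By concavity, $N(t)\le N(t_1)<\pi/8$ for $t\ge t_1$.

*Sharpness.* We claim that $L(v)R(v)\ge1/(4\ell^2)$ for $0\neq v\in H_0^1(I_\ell)$. Replacing $v$ by $|v|$, we may assume $v\ge0$. Let $\phi$ be the $L^2$ projection of $1$ onto the span of $v$. Since $\int\phi(1-\phi)=0$, the function $\phi$ takes the value $1$ somewhere. It vanishes at $\pm\ell$, so
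$$2\le\int\big|\big((1-\phi)^2\big)'\big|\le2\|1-\phi\|\,\|\phi'\|=4\ell\sqrt{(1-c(v))\,c(v)R(v)} .$$
The claim follows from $(1-c)c\le L$.

By (1) and Cauchy–Schwarz, elementary tensors on $I_\ell^k$ satisfy $LR\ge k^2/(4\ell^2)$. By (13) and Lemma 7, $T(\lambda_1^2)\sim\pi\ell^2/(2k^2)$. Hence $1/(R\,T(\lambda_1^2))\le(1+o(1))\,8L/\pi$, uniformly over elementary tensors. Lemma 1(b) with $p=\pi/8$ now yields
$$\limsup_{k\to\infty}\eta_*(I_\ell^k,\omega)\le\sup_{L\ge0}e^{-L}\Big(L+1-\frac\pi8\Big)=e^{-\pi/8}.\qquad∎$$

### 3.4 Convex factors: Bounds for every rank

For convex domains we use a substitute for (H). We need the Prékopa–Leindler inequality [16]. It states that if $0<\theta<1$ and nonnegative measurable functions on $\mathbb R^d$ satisfy $h(\theta x+(1-\theta)x')\ge h_1(x)^\theta h_0(x')^{1-\theta}$ for all $x,x'$, then $\int h\ge(\int h_1)^\theta(\int h_0)^{1-\theta}$. Its use for the heat equation goes back to [7]; see [6] for inequalities in which the time varies as well. Estimate (19) below is of Donsker–Varadhan type [10].

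**Lemma 11.** *Let $D$ be a bounded convex domain of any dimension and $g=1$. Then $\tau^{-1/3}\Phi(\tau)$ is nondecreasing.*

**Proof.** Let $U_\tau:=e^{\tau\Delta}1$, so that $0<U_\tau\le1$. We write $\langle\cdot\rangle$ for the mean over $D$. Then $\langle U_\tau^2\rangle=Q(2\tau)$ and $\langle|\nabla U_\tau|^2\rangle=-Q'(2\tau)$.

For $x'\in D$ and $0<\theta<1$ we have $\theta D+(1-\theta)x'\subset D$. Scaling and the maximum principle give $U_{\theta^2\tau}(\theta x+(1-\theta)x')\ge U_\tau(x)$. The Prékopa–Leindler inequality, with $h_1=U_\tau^2$ and $h_0$ the indicator function of $D$, yields
$$\langle U_{\theta^2\tau}^{2\theta}\rangle\ge Q(2\tau)^\theta .$$
Equality holds at $\theta=1$, and we compare the left derivatives there. This is permitted because $(w^{2\theta}-w^2)/(\theta-1)\to2w^2\log w$ uniformly for $w\in(0,1]$. We obtain
$$2\langle U_\tau^2\log U_\tau\rangle+4\tau Q'(2\tau)\le Q(2\tau)\log Q(2\tau).\tag{18}$$

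For $\phi\in C_c^\infty(D)$,
$$-\frac d{d\tau}\langle\phi^2\log U_\tau\rangle=\big\langle2\phi\nabla\phi\cdot\nabla\log U_\tau-\phi^2|\nabla\log U_\tau|^2\big\rangle\le\langle|\nabla\phi|^2\rangle .$$
As $U_\tau\to1$ locally uniformly for $\tau\to0$, integration gives
$$-\langle\phi^2\log U_\tau\rangle\le\tau\langle|\nabla\phi|^2\rangle.\tag{19}$$
By Fatou's lemma this extends to $\phi\in H_0^1(D)$. Taking $\phi=U_\tau$ and inserting the result in (18), we find $6\tau Q'(2\tau)\le Q(2\tau)\log Q(2\tau)$. With $t=2\tau$ this is $\Phi(t)\le3t\Phi'(t)$. ∎

**Theorem 12.** *Let $\omega_1,\dots,\omega_k$ be bounded convex domains of arbitrary dimensions. For every bounded domain $\omega$ and every $0\ne f\in L^2(\omega)$, the tensor $\psi_D\otimes q$, with $q$ from (6), captures at least the fraction $1/e$ of the energy of the solution with right-hand side $1\otimes f$.*

**Proof.** Let $T_0=1$. By Lemma 1(a) and (16) it suffices to prove $G_0\le1$. Put $y:=\Phi(\tau_0)=\tau_0+G_0$. Concavity gives $\Phi(\tau)\ge y\tau/\tau_0$ for $\tau\le\tau_0$. Lemma 11 gives $\Phi(\tau)\ge y(\tau/\tau_0)^{1/3}$ for $\tau\ge\tau_0$. Therefore
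$$1=\int_0^\infty e^{-\Phi}d\tau\le\frac{\tau_0}y(1+K),\qquad K:=e^{-y}\Big(2+\frac6y+\frac6{y^2}\Big).$$
It follows that $G_0=y-\tau_0\le yK/(1+K)$. This is at most $1$ if $(y-1)K\le1$, that is, if
$$E(y):=e^y-2y-4+6y^{-2}\ge0 .$$
The function $E$ is convex, with $E(8/5)>0.09$ and $0<E'(8/5)<0.03$. Its tangent at $8/5$ is thus positive on $(0,\infty)$, and so is $E$. ∎

The same information on the heat content controls all ranks. We combine it with the trapezoidal exponential sum for $1/x$; see [5].

**Theorem 13.** *There are absolute constants $C,\beta>0$ with the following property. Under the assumptions of Theorem 12, let $u$ be the solution on $D\times\omega$. For every $r\ge1$ there is a sum $u_r$ of at most $r$ elementary tensors with*
$$\|\nabla(u-u_r)\|\le Ce^{-\beta\sqrt r}\,\|\nabla u\| .$$

**Proof.** Let $T_0=1$. From $G_0\le1$ we get $\Phi(1)\le2$, and from $\tau Q(\tau)\le T_0$ we get $\Phi(e)\ge1$. Lemma 11 then gives
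$$1-Q(\tau)\le2\tau^{1/3}\quad(\tau\le1),\qquad\int_\tau^\infty Q\le C\tau^{-1/3}\quad(\tau\ge1).\tag{20}$$
Let $n\ge1$, $h:=n^{-1/2}$ and $\xi_j:=e^{jh}$. By Poisson summation, for all $x>0$,
$$\Big|x\,h\sum_{j\in\mathbb Z}\xi_je^{-\xi_jx}-1\Big|\le\sum_{j\ne0}|\Gamma(1+2\pi\mathrm ij/h)|\le Ce^{-1/h}.\tag{21}$$
Define
$$\tilde u:=h\sum_{j\le n}\xi_j\,\big(e^{\max(\xi_j,\xi_{-n})\Delta}1\big)\otimes e^{\xi_j\Delta'}f .$$
Each function $e^{\tau\Delta}1$ is elementary on $D$, and the terms with $j\le-n$ share this factor. Hence $\tilde u$ is a sum of $2n+1$ elementary tensors.

Consider an eigenvalue $s$ on $D$ and an eigenvalue $\sigma=\lambda_i^2$ on $\omega$. For $j\le-n$ we have
$$0\le e^{-\xi_js}-e^{-\xi_{-n}s}\le e^{-\xi_js}(1-e^{-\xi_{-n}s}).$$
We apply (21) with $x=s+\sigma$ and, for the omitted terms $j>n$, with $x=(s+\sigma)/2$. The multiplier which maps $1\otimes f$ to $u-\tilde u$ is then bounded in modulus by
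$$\frac C{s+\sigma}\Big(e^{-1/h}+(1-e^{-\xi_{-n}s})+e^{-\xi_n(s+\sigma)/2}\Big).$$
Chebyshev's inequality for oppositely monotone functions, applied to the probability measures $\mu$ and $Q\,d\tau$, gives
$$\int\frac{1-e^{-\xi_{-n}s}}{s+\sigma}\,d\mu\le\big(1-Q(\xi_{-n})\big)T(\sigma),$$
$$\int\frac{e^{-\xi_n(s+\sigma)}}{s+\sigma}\,d\mu=\int_{\xi_n}^\infty e^{-\sigma\tau}Q\,d\tau\le T(\sigma)\int_{\xi_n}^\infty Q .$$
We multiply by $|D|f_i^2$, sum over $i$ and use (20). This yields
$$\|\nabla(u-\tilde u)\|^2\le C\big(e^{-2/h}+e^{-nh/3}\big)\|\nabla u\|^2 .$$
For $r\ge3$ take $n=\lfloor(r-1)/2\rfloor$ and $u_r=\tilde u$. For $r\le2$ take $u_r=0$. ∎

## 4 Examples

### 4.1 A rectangle

Let $\omega=(-1,1)$, so that $\lambda_1=\pi/2$. Table 1 evaluates formulas (8)–(10) for the lengths used in [8]. The entries are worst cases in the energy norm, so they are not comparable with the $L^2$ errors reported there for particular $f$.

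| | $\ell=1$ | $\ell=5$ | $\ell=10$ | $\ell=20$ | $\ell=50$ |
|---|---|---|---|---|---|
| best elementary tensor | 0.299 | 0.172 | 0.124 | 0.088 | 0.056 |
| method 1 of [8] | 0.462 | 0.181 | 0.127 | 0.090 | 0.057 |

**Table 1:** *Supremum over $f$ of the relative energy error on $I_\ell\times(-1,1)$.*

The first row is also the worst-case error of the linear method in Theorem 2. Like method 1, it needs one solve on $\omega$ for each $f$.

### 4.2 Powers of a fixed domain

Let $\omega_1$ be a bounded $C^2$ domain or a polygon, for instance the L-shaped cross section of [8], and let $g_1=1$. By [3] and [4], respectively,
$$1-Q_1(\tau)\sim\frac{2|\partial\omega_1|}{\sqrt\pi\,|\omega_1|}\sqrt\tau\qquad(\tau\to0).$$
Theorem 6 shows that the relative energy error of the best elementary tensor on $\omega_1^k$ tends to
$$\sqrt{1-8/(\pi e)}=0.251\ldots,$$
whatever the shape of $\omega_1$.

Some restriction on the data is necessary. Let $\omega_1=(0,\pi)$, $0<\alpha<1$ and $g_1(x)=\sum_{n\ge1}n^{-\alpha-1/2}\sin nx$. Then $1-Q_1(\tau)$ is a multiple of $\sum_nn^{-1-2\alpha}(1-e^{-n^2\tau})$. Comparison with an integral shows that the assumption of Theorem 6 holds with exponent $\alpha$. By Stirling's formula, $\eta_\alpha=O(\sqrt\alpha)$ as $\alpha\to0$. Thus no positive fraction is guaranteed for all rank-one right-hand sides in all dimensions, even on cubes.

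## 5 Conclusion

We have determined the worst-case error of the best elementary tensor in three situations. For a cylinder with right-hand side $1\otimes f$ it is an explicit function of $\ell\lambda_1$. Over all boxes with constant right-hand side, the infimum of the captured fraction is $8/(\pi e)$. Over all products of a box and a cross section with right-hand side $1\otimes f$, it is $e^{-\pi/8}$. In the first and the third case the optimal guarantee is met by a profile which does not depend on $f$, together with one shifted solve on the cross section.

For general convex factors we have proved bounds which are independent of the dimension, but we have not found the best constants. In particular, we do not know whether $\eta(D,1)\ge8/(\pi e)$ for every product of convex domains. By Theorem 9 this holds whenever the heat content of each factor is log-concave in $\sqrt\tau$. The best constant in Theorem 9 for a fixed number of factors, and the corresponding constants for two or more terms, also remain open.
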